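\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb F_q}

\title{\LARGE\bf Self-Healing Network Consensus with Privacy:\\ A Sharp Threshold for the Worst-Case Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secret sharing lets the neighbors of a failed agent rebuild a state that none of them knows. We ask how much memory is needed if the rebuilt agent must in turn be able to rebuild others, so that an outage heals from its boundary inward. Each agent has $d$ neighbors and must be repairable from any $d-m$ of them. Privacy must be perfect against passive coalitions with at most $p$ members next to each honest agent, where $p,m\ge1$ and $p+m<d$. Repairs follow a failure-free phase that computes the average on a known graph.

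We determine the memory retained per agent, relative to the input length, in the worst case over $d$-regular networks with at most $N$ agents. It tends to exactly $2(d-m)/(d-p-2m)$ if $p+2m<d$, it is $\Theta(N)$ if $p+2m=d$, and it is $2^{\Theta(N)}$ if $p+2m>d$. The lower bounds cover nonlinear, randomized and interactive repair. The upper bounds need no dealer and hold on every connected graph with individual thresholds. They use inputs of $O(\log N)$ bits below the threshold and $O(N)$ bits at it. Below the threshold we also give a purely local update law that protects time-varying states against outages of bounded depth.
\end{abstract}

\section{Introduction}

Networks of meters, vehicles and sensors often have to agree on the average of their data without a coordinator. Their devices hold sensitive values and are prone to failure, which leads to two competing requirements.

\textit{Privacy} asks that an agent's value stay hidden from its neighbors. It has been pursued by adding noise \cite{mo,nozari}, by masks that cancel in the sum \cite{chor,gupta}, and by homomorphic encryption \cite{ruan}.

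\textit{Reliability} asks that the value survive when the agent loses its memory, so it must be kept elsewhere in some form. Secure aggregation tolerates dropped users when there is a server \cite{bonawitz} or a fully connected network \cite{li}. The latter work leaves open how a sparse topology affects the trade-off between dropouts and collusion.

Zhang, Ohlson Timoudas and Dahleh \cite{source}, building on \cite{earlier}, proposed to meet both requirements within each neighborhood. Their consensus algorithm is designed to have an \textit{exact privacy degree}: any $p_i$ of the shares sent by agent $i$ at a given time hide its state, and any $p_i+1$ of them rebuild it. This restores the agent's own state, but not the shares that it held for others. When a whole region fails, the agents in its interior have no surviving neighbors. They can be recovered locally only if the rebuilt agents at the boundary work as helpers again. We call a network with this property \textit{self-healing}. The obvious way to obtain it is to share the shares, then share those, and so on, which multiplies the memory at every level.

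In this paper we determine when this growth can be avoided. Let every agent have $d$ neighbors, of which $p$ may collude and $m$ may be missing during a repair. Private self-healing is feasible when $p+m<d$. Its cost, however, is governed by the margin
\[
\delta=d-p-2m .
\]
For $p,m\ge1$ and perfect privacy against passive coalitions, the worst-case memory over $d$-regular networks with at most $N$ agents, in units of one input, is
\begin{equation}\label{eq:main}
\kappa_N=\begin{cases}
\dfrac{2(d-m)}{\delta}-O(1/N), & \delta>0,\\[2mm]
\Theta(N), & \delta=0,\\[1mm]
2^{\Theta(N)}, & \delta<0
\end{cases}
\end{equation}
(see Theorem~\ref{thm:common}). Here we count the memory retained after a failure-free consensus phase. Thus a positive margin allows arbitrarily long chains of repairs with memory proportional to a single input. In contrast, a self-healing protocol with the exact thresholds of \cite{source} needs exponential memory on some networks whenever $1\le p\le d-3$ (see Corollary~\ref{cor:exact}).

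The closest earlier results come from distributed storage. Storage codes on graphs \cite{mazumdar} recover a node from its entire neighborhood. Barg and Z\'emor \cite{barg} treat multiple erasures on expanders and connect them with bootstrap percolation, without privacy. Agarwal and Mazumdar \cite{agarwal} study locally repairable secret sharing, also on graphs, where a dealer encodes one secret against an eavesdropper who sees a bounded number of nodes. In our problem every agent has its own secret, there is no dealer, and a coalition may contain a constant fraction of the network. To our knowledge, neither the threshold nor any of the three rates in \eqref{eq:main} was known. Exponential lower bounds are known for evolving secret sharing \cite{mazor}. Ours rests on the repair requirement and does not improve the bounds for ordinary secret sharing \cite{csirmaz}.

Several ingredients are borrowed. Our codes for $\delta\ge0$ are Tanner codes \cite{tanner,sipser} with Reed--Solomon local constraints, and the new point is their privacy against all locally bounded coalitions at once. The code for $\delta<0$ is the replicated sharing of \cite{ito}. Placing earlier shares inside a later polynomial resembles recursive secret sharing \cite{parakh}. One step of our first lower bound is a dynamic version of the bound on a dealer's randomness in ramp schemes \cite{blundo}.

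Section~\ref{sec:pre} recalls two tools, and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:alg} contains the algorithms and the main theorems, which are proved in Section~\ref{sec:analysis}. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, and $\Fq$ is the field of prime order $q$. For a family $(y_i)$ and an index set $A$, we put $y_A=(y_i)_{i\in A}$. For a sequence, $W_s^t=(W_s,\dots,W_t)$, which is empty if $s>t$. Inputs lie in $\Fq^b$. Entropy $H$ and mutual information $I$ are taken to base $q^b$, so that a uniform input has entropy one. Asymptotic notation refers to $N\to\infty$ with the degrees fixed.

\section{Preliminary}\label{sec:pre}

The network is a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=[N]$ and private links. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d_{max}=\max_id_i$.

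A \textit{coalition} is a fixed set $C\subset\mathcal V$ of agents who follow the protocol and pool their information. The other agents are \textit{honest}. The \textit{view} of $C$ consists of the inputs, random choices and received messages of its members, including everything they were told to erase. The \textit{component sums} of a vector $y$ are the sums $\sum_{i\in K}y_i$ over the connected components $K$ of $\mathcal G-C$.

\subsection{Private summation}

The following procedure is standard \cite{chor,gupta}. Each agent $i$ holds a summand $y_i\in\Fq^n$. The endpoints of each edge share a fresh uniform mask, which one of them adds to its summand and the other subtracts. The masked summands are then flooded through the network, and every agent adds them up.

\begin{lemma}\label{lem:sum}
Private summation gives $\sum_iy_i$ to every agent. The law of the view of any coalition $C$ depends only on $y_C$ and the component sums of $y$.
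\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\subsection{Secret sharing by polynomials}

Shamir's scheme \cite{shamir} and its ramp version \cite{blakley} rest on one fact. On the space of polynomials of degree less than $n$ over $\Fq$, the evaluations at any $n$ distinct points, called \textit{keys}, form a basis of the dual space. In particular, the linear relations among the evaluations at $n'\ge n$ distinct keys form a space of dimension $n'-n$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Privacy degree and repair}

Agent $i$ has a privacy degree $p_i\ge0$ and tolerates $m_i\ge0$ missing neighbors. We assume $p_i+m_i<d_i$ and put
\begin{equation}\label{eq:delta}
r_i=d_i-m_i,\qquad \delta=\min_{i}\,(d_i-p_i-2m_i).
\end{equation}
Note that $r_i>p_i$ and $2r_i-d_i-p_i\ge\delta$.

\begin{definition}[\textbf{Local coalition}]
A coalition $C$ is $p$-local if $|\mathcal N_i\cap C|\le p_i$ for every $i\notin C$.
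\end{definition}

This is the collusion bound of \cite{source}, imposed at all honest agents together. It is also the locally bounded adversary of \cite{koo,leblanc}.

Each agent retains a memory $M_i$ in a finite set $\mathcal M_i$, and has a read-out map $\rho_i:\mathcal M_i\to\Fq^b$.

\begin{definition}[\textbf{Repair}]\label{def:repair}
Let $R\subset\mathcal N_i$ with $|R|=r_i$. In the repair $(i,R)$, the memory of $i$ is discarded. Then $i$ and the helpers $R$ run a procedure that depends only on $(i,R)$, using $M_R$ and fresh randomness. It produces new memories for $i$ and for the helpers. No other agent takes part. A schedule is any finite sequence of repairs.
\end{definition}

The procedure may be nonlinear and interactive. As in functional repair \cite{dimakis}, the new memory of $i$ need not equal the lost one. Any counter or record of earlier repairs is part of the memory.

\subsection{Problem of self-healing private consensus}

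\begin{problem}\label{prob}
Agent $i$ holds an input $x_i\in\Fq^b$, and $\mathcal G$ is public. Design a finite, failure-free consensus phase, after which agent $i$ retains only $M_i$, together with repair procedures, such that for all inputs:
\begin{enumerate}
\item[(i)] every agent outputs $\sum_jx_j$ in the consensus phase;
\item[(ii)] after every schedule, $\rho_i(M_i)=x_i$ for all $i$ with probability one;
\item[(iii)] for every schedule and every $p$-local $C$, the law of the entire view of $C$ depends only on $x_C$ and the component sums of $x$.
\end{enumerate}
The memory ratio of a solution is $\kappa=\max_i\log_{q^b}|\mathcal M_i|$.
\end{problem}

If the inputs are integer vectors with entries in $[0,q/N)$, then (i) gives their exact average.

\begin{remark}
The component sums cannot be hidden from a nonempty coalition. Executions with the same view of $C$ can be recombined component by component, and the output of $C$ must remain correct. Hence (iii) allows only the unavoidable leakage.
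\end{remark}

Suppose that a set of agents fails. In one \textit{wave}, every failed agent $i$ with at least $r_i$ working neighbors is rebuilt and starts to work. The outage has \textit{depth} at most $D$ if no failed agent remains after $D$ waves. By (ii), every outage of finite depth heals, and this can be repeated indefinitely.

For common values $d_i=d$, $p_i=p$, $m_i=m$, we write $r=d-m$. Let $\kappa^*(\mathcal G)$ be the infimum of $\kappa$ over all $q$, $b$ and all solutions of Problem~\ref{prob}. The \textit{worst-case memory} $\kappa_N$ is the maximum of $\kappa^*(\mathcal G)$ over the connected $d$-regular graphs with at most $N$ nodes.

\begin{remark}
For $m\ge1$ the assumption $p+m<d$ is necessary. Otherwise a helper set of $i$ is itself $p$-local. It determines $x_i$, although $i$ has an honest neighbor.
\end{remark}

\section{Algorithms and main results}\label{sec:alg}

\subsection{Encoding functions}

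In our solutions the memories form a codeword of a linear code.

\begin{definition}[\textbf{Backup code}]
A backup code is a subspace $\mathcal W\subset\prod_i\Fq^{n_i}$ with linear read-outs $\rho_i$ and the following two properties.
\begin{enumerate}
\item[(R)] For every repair $(i,R)$ there are messages, one for each $j\in R$, that together determine $w_i$ for all $w\in\mathcal W$. The message of $j$ is a function of $w_j$, and is also a function of $w_i$.
\item[(P)] For every $p$-local $C$, every $j\notin C$ and every $\xi\in\Fq^b$, there is $w\in\mathcal W$ with $w_C=0$, $\rho_j(w_j)=\xi$, and $\rho_i(w_i)=0$ for all $i\ne j$.
\end{enumerate}
\end{definition}

The main code is for $\delta\ge1$. Fix an integer $k\ge2$, put $b=k\delta-1$, and give every edge $2k$ \textit{channels}. Agent $i$ uses distinct public keys $z_1,\dots,z_b$ and $s_{i,c}$, where $c$ runs over its channels. Its whole memory is one polynomial $f_i$ of degree less than $2kr_i$, with read-out
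\[
\rho_i(f_i)=\big(f_i(z_1),\dots,f_i(z_b)\big).
\]
Each channel $c$, between agents $i<j$, has a public gain $\gamma_c\ne0$ and imposes the constraint
\begin{equation}\label{eq:couple}
f_i(s_{i,c})=\gamma_c\,f_j(s_{j,c}).
\end{equation}
Thus the shares that $i$ holds for its neighbors are, up to the gains, values of its own polynomial. Rebuilding $f_i$ restores all of them. Any $r_i$ neighbors can supply $2kr_i$ values of $f_i$, so (R) holds. The difficulty is (P), because \eqref{eq:couple} ties all the polynomials together.

\subsection{Consensus phase}

Algorithm~\ref{alg:setup} computes the sum and installs a codeword of any backup code without a dealer. The draw in Step~1 is possible by (P) with $C=\emptyset$. A repair consists of sending the messages in (R).

\begin{algorithm}[t]
\caption{Consensus phase for a backup code $\mathcal W$.}\label{alg:setup}
\begin{algorithmic}[1]
\STATE Each agent $j$ draws $w^{(j)}$ uniformly among the codewords with read-out $x_j$ at $j$ and $0$ at all other agents. It also draws a uniform pad $\zeta_j\in\Fq^{n_j}$.
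\STATE For each $i\in\mathcal V$, run a private summation in which $i$ contributes $w_i^{(i)}+\zeta_i$ and each $j\ne i$ contributes $w_i^{(j)}$. Agent $i$ subtracts $\zeta_i$ and obtains $M_i=\sum_jw_i^{(j)}$.
\STATE Run a private summation of the inputs and output the result. Each agent $i$ erases everything except $M_i$.
\end{algorithmic}
\end{algorithm}

\subsection{A local update law}

Algorithm~\ref{alg:setup} uses the whole graph. For outages of bounded depth there is a local counterpart of \eqref{eq:couple}, which sends one share per neighbor per step. It protects arbitrary trajectories $x_i(t)\in\Fq^\delta$, such as the quantized iterates of a consensus algorithm.

Let $\delta\ge1$. Agent $i$ uses distinct keys $z_1,\dots,z_\delta$ and $s_{ij},u_{ij}$ for $j\in\mathcal N_i$. At time $t\ge0$ it draws $f_i(\cdot,t)$ uniformly among the polynomials of degree less than $2r_i$ that satisfy
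\begin{subequations}\label{eq:law}
\begin{align}
\big(f_i(z_1,t),\dots,f_i(z_\delta,t)\big)&=x_i(t),\\
f_i(u_{ij},t)&=f_j(s_{ji},t-1),\quad j\in\mathcal N_i,\label{eq:lawb}
\end{align}
\end{subequations}
where $f_j(\cdot,-1)=0$. It then sends $f_i(s_{ij},t)$ to each neighbor $j$. In words, each new polynomial passes through the shares just received.

\subsection{Main theorems}

We first state the result for agents with a common privacy degree.

\begin{thm}[Common privacy degree]\label{thm:common}
Fix $p,m\ge1$ and $d>p+m$.
\begin{enumerate}
\item[(i)] If $p+2m<d$, then
\[
\frac{2(d-m)}{d-p-2m}-O(1/N)\le\kappa_N\le\frac{2(d-m)}{d-p-2m}.
\]
\item[(ii)] If $p+2m=d$, then $\kappa_N=\Theta(N)$.
\item[(iii)] If $p+2m>d$, then $\kappa_N=2^{\Theta(N)}$.
\end{enumerate}
\end{thm}

The upper bounds need neither regularity nor common thresholds.

\begin{thm}[Different privacy degrees]\label{thm:diff}
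Let $\mathcal G$ be connected, let $p_i+m_i<d_i$ for all $i$, and let $\delta$ be as in \eqref{eq:delta}. With a suitable backup code, Algorithm~\ref{alg:setup} solves Problem~\ref{prob} with $n_i$ field elements retained at agent $i$, in each of the following cases.
\begin{enumerate}
\item[(i)] $\delta\ge1$, $k\ge2$, $q\ge4N\cdot18^{kd_{max}}$, $b=k\delta-1$, and $n_i=2kr_i$.
\item[(ii)] $\delta\ge0$, $q>2^{N+1}N^2d_{max}^2$, $b=1$, and $n_i=2d_iN$.
\item[(iii)] $\delta$ and $q$ are arbitrary, $b=1$, and $n_i\le N2^N$.
\end{enumerate}
\end{thm}

The exact privacy degree of \cite{source} corresponds to $r=p+1$, that is, to $\delta=p+2-d$. The two theorems therefore give the following.

\begin{cor}[Exact privacy degree]\label{cor:exact}
Let $d\ge3$, and require repair from any $p+1$ neighbors. Then $\kappa_N\le2d$ if $p=d-1$, $\kappa_N=\Theta(N)$ if $p=d-2$, and $\kappa_N=2^{\Theta(N)}$ if $1\le p\le d-3$.
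\end{cor}

\begin{thm}[Time-varying states]\label{thm:local}
Let $\delta\ge1$ and $q\ge2d_{max}+\delta$. Let every agent run \eqref{eq:law} and keep its last $2D+1$ polynomials. If an outage of depth at most $D$ occurs after step $t\ge2D$, then every failed agent $i$ can recover $x_i(t-D)$ through messages from its neighbors. For every $p$-local $C$, the law of the view of $C$ in the updates and the recovery depends only on the trajectories of its own members.
\end{thm}

\section{Privacy and memory analysis}\label{sec:analysis}

\subsection{Case of different privacy degrees: upper bounds}

We first reduce Problem~\ref{prob} to the construction of a code.

\begin{lemma}\label{lem:setup}
For every backup code, Algorithm~\ref{alg:setup} and the repairs in (R) solve Problem~\ref{prob}.
\end{lemma}
\begin{proof}
Requirement (i) follows from Step~3. The memories form a codeword with read-outs $x_i$, and every repair restores this codeword, which gives (ii). In a repair only the rebuilt agent receives messages, and they are functions of its former memory. So it suffices to prove (iii) for the consensus phase.

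Fix a $p$-local $C$. The summations use independent masks. By Lemma~\ref{lem:sum}, the view can therefore be generated from the inputs and draws of $C$ and the component sums of all summations. The draws in different components are independent of each other and of those in $C$.

Consider one component $K$. In Step~3 its sum is $\sum_{j\in K}x_j$, which is permitted. In Step~2, its sums for $i\in K$ contain the pads $\zeta_i$, so they are uniform and independent of all the other quantities listed. Its sums for $i\notin K$ are functions of the restrictions $w^{(j)}_{\mathcal V\setminus K}$ with $j\in K$.

The set $\mathcal V\setminus K$ is $p$-local, since every neighbor of $K$ outside $K$ lies in $C$. By (P), some codeword vanishes outside $K$ and has the same read-outs as $w^{(j)}$. Subtracting it turns $w^{(j)}$ into a uniform codeword with zero read-outs, and leaves $w^{(j)}_{\mathcal V\setminus K}$ unchanged. Hence the law of this restriction does not depend on $x_j$.
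\end{proof}

The next proposition shows that one choice of gains works for all local coalitions, although there may be exponentially many.

\begin{prop}\label{prop:code}
Under the assumptions of Theorem~\ref{thm:diff}(i), draw the gains independently and uniformly from $\Fq\setminus\{0\}$. With probability at least $2/3$, the code \eqref{eq:couple} satisfies (P).
\end{prop}
\begin{proof}
For a $p$-local $C$, consider the following linear forms in the polynomials $(f_i)_{i\notin C}$:
\begin{enumerate}
\item[(a)] $f_i(z_l)$ for $l\in[b]$;
\item[(b)] $f_i(s_{i,c})$ for the channels $c$ from $i$ to $C$;
\item[(c)] $f_i(s_{i,c})-\gamma_cf_j(s_{j,c})$ for the channels between honest agents $i<j$.
\end{enumerate}
If they are linearly independent, we can prescribe the values (a) and set (b) and (c) to zero. Together with $f_i=0$ on $C$, this gives (P) for $C$.

Suppose instead that a nontrivial combination of the forms vanishes. Its terms in $f_i$ give a relation $\lambda_i$ among the evaluations at the keys of $i$. The forms (a) and (b) use at most $b+2kp_i\le2kr_i$ keys of $i$, so they are independent. Hence some form (c) has a nonzero coefficient. Call the channels of such forms \textit{active}, and let $U$ be the set of agents in one connected component of the active channels.

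For $i\in U$, let $a_i$ be the number of active channels at $i$, and let $e_i=|\mathcal N_i\cap C|\le p_i$. Then $a_i\le2k(d_i-e_i)$. The relation $\lambda_i$ is nonzero and is supported on a set of $a_i+b+2ke_i$ keys. It therefore lies in a space of dimension
\begin{align}
a_i+b+2ke_i-2kr_i&\le\frac{a_i}2+b-k(2r_i-d_i-e_i)\nonumber\\
&\le\frac{a_i}2-1.\label{eq:dim}
\end{align}
Moreover, the relations determine the gain of every active channel in $U$, namely
\[
\gamma_c=-\lambda_j(s_{j,c})/\lambda_i(s_{i,c}).
\]

Define the \textit{pattern} to be the set $U$ together with a label on each channel at each $i\in U$: active, leading to $C$, or neither. The spaces in \eqref{eq:dim} depend only on the pattern. Fix a pattern with $u=|U|$ agents and $E=\sum_{i\in U}a_i/2\le kd_{max}u$ active channels. By \eqref{eq:dim}, it can occur for at most $q^{E-u}$ values of the gains on these channels. Its probability is thus at most
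\[
q^{E-u}(q-1)^{-E}\le\big(2^{kd_{max}}/q\big)^u .
\]
A pattern is specified by one of its agents and the labels met in a breadth-first search along active channels. So at most $N3^{2kd_{max}u}$ patterns have $u$ agents. The probability that (P) fails for some $C$ is at most
\[
N\sum_{u\ge1}\big(18^{kd_{max}}/q\big)^u\le\frac13 .\qedhere
\]
\end{proof}

When $\delta=0$, the count \eqref{eq:dim} leaves no room for an input. We gain one dimension from a conservation law, which makes one constraint redundant in every honest component.

\begin{prop}\label{prop:critical}
Under the assumptions of Theorem~\ref{thm:diff}(ii), there is a backup code with $n_i=2d_iN$.
\end{prop}
\begin{proof}
Put $h_i=d_i-p_i$, so that $h_i\ge\max\{2m_i,1\}$. Place a symbol $\phi_{ij}$ on each ordered pair of adjacent agents, and store it at both. With keys $s_{ij},u_{ij}$ to be chosen, define
\[
\mu_l(i)=\sum_{j\in\mathcal N_i}\big(s_{ij}^{\,l}\phi_{ij}-u_{ij}^{\,l}\phi_{ji}\big),
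\]
where $0^0=1$. Impose $\mu_l(i)=0$ for all $i$ and $0\le l<h_i$. The code consists of $N$ separate copies of this space, and $\rho_i$ is the value of $\mu_{h_i}(i)$ in copy $i$.

Suppose that the $2d_i$ keys of each agent $i$ are distinct. In each copy, the helpers supply all but $2m_i\le h_i$ symbols of $i$, and the constraints at $i$ give a Vandermonde system for the rest. This is (R).

For (P), fix a $p$-local $C$ and an agent $o\notin C$, and set all copies except copy $o$ to zero. Take a spanning tree, rooted at $o$, of the component $K$ of $\mathcal G-C$ containing $o$. For each $i\in K$ select $h_i$ neighbors $j\in K$, including the parent of $i$ if $i\ne o$. The selected $\phi_{ij}$ are the unknowns, and all other symbols are zero. Consider the square system
\begin{equation}\label{eq:square}
\begin{aligned}
\mu_l(i)&=0 &&(i\in K\setminus\{o\},\ 0\le l<h_i),\\
\mu_l(o)&=0 &&(1\le l<h_o),\\
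\mu_{h_o}(o)&=\xi .
\end{aligned}
\end{equation}
Since $\sum_{i\in K}\mu_0(i)=0$ identically, a solution also has $\mu_0(o)=0$. It is then the codeword required by (P).

The determinant of \eqref{eq:square} is a polynomial of degree at most $Nd_{max}^2$ in the keys. To see that it is not the zero polynomial, set all $u_{ij}=0$, set $s_{ij}=0$ when $j$ is the parent of $i$, and give the other $s_{ij}$ of each agent distinct nonzero values. Take $\xi=0$. The equations with $l\ge1$ are then nonsingular Vandermonde systems, which force every unknown to vanish except those pointing to a parent. The equations with $l=0$ force these to vanish too, from the leaves upward.

Finally, multiply the determinants for all pairs $(C,o)$ and the differences of all pairs of keys of the same agent. The product is a nonzero polynomial of degree at most $2^NN^2d_{max}^2+2Nd_{max}^2<q$. Hence some choice of keys in $\Fq$ is not a root.
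\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:diff}}]
By Lemma~\ref{lem:setup}, cases (i) and (ii) follow from Propositions~\ref{prop:code} and~\ref{prop:critical}. For (iii), take a free symbol $\xi_{j,C}$ for each $p$-local $C$ and $j\notin C$, and store it at all agents outside $C$. Let $\rho_j=\sum_C\xi_{j,C}$. Property (P) is obtained by setting all other symbols to zero. If $i\notin C$, then any $r_i>p_i$ neighbors of $i$ include one outside $C$, which can send $\xi_{j,C}$. This gives (R).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
Law \eqref{eq:law} prescribes $\delta+d_i$ values of $f_i(\cdot,t)$, and an honest agent sends at most $p_i$ further values to $C$. Since $\delta+d_i+p_i\le2r_i$, these further values are jointly uniform given the past and the current draws of the other agents. Thus all shares that $C$ receives from honest agents are independent and uniform, whatever the trajectories are.

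By \eqref{eq:lawb}, a neighbor $j$ that knows $f_j(\cdot,t'-1)$ and $f_j(\cdot,t'+1)$ knows both $f_i(u_{ij},t')$ and $f_i(s_{ij},t')$. So $r_i$ such neighbors determine $f_i(\cdot,t')$. By induction, an agent rebuilt in wave $l$ recovers $f_i(\cdot,t')$ for all $t'$ with $|t'-(t-D)|\le D-l$. This includes $t'=t-D$. The agent receives only values that it had sent or received before, so the recovery adds nothing to the view.
\end{proof}

\subsection{Case of a common privacy degree: lower bounds}

Let $p,m\ge1$. Consider any solution of Problem~\ref{prob} on a $d$-regular graph, with memory ratio $\kappa$, and let the input vector $X$ be uniform.

\begin{lemma}\label{lem:facts}
After any schedule, the following hold.
\begin{enumerate}
\item[(i)] If the outage $\mathcal V\setminus A$ has finite depth, then $X$ is a function of the current memories $M_A$.
\item[(ii)] Let $C$ be $p$-local. Each single $X_o$ with $o\notin C$ is independent of the view of $C$. If $\mathcal G-C$ is connected, the entropy of $X$ given this view is at least $|\mathcal V\setminus C|-1$.
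\end{enumerate}
\end{lemma}
\begin{proof}
For (i), extend the schedule by repairs that heal $\mathcal V\setminus A$. The resulting read-outs are computed from $M_A$ and fresh randomness, and they equal $X$. For (ii), the view depends on $X$ only through $X_C$ and the component sums. Every component has at least two agents, because $p<d$. Both claims follow.
\end{proof}

Both lower bounds use the following \textit{completion} of a connected graph $\mathcal F$ whose degrees are at most $d$ and not all equal to $d$. Take $d$ disjoint copies of $\mathcal F$. For each node $v$ of $\mathcal F$, add $d-\deg v$ new nodes, called \textit{connectors}, each adjacent to all $d$ copies of $v$. The result is connected and $d$-regular, and has at most $2d|\mathcal F|$ nodes. We identify $\mathcal F$ with its first copy.

\begin{prop}\label{prop:lower}
Let $\delta\ge0$ and $n>m$. There is a connected $d$-regular graph with $O(n)$ nodes on which every solution satisfies
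\begin{equation}\label{eq:lower}
\kappa\ge\frac{2rn}{\delta n+m(m+1)} .
\end{equation}
\end{prop}
\begin{proof}
\textit{The graph.} Put $h=d-p\ge2m$. Let $P$ be the graph on $[n]$ in which distinct $u,v$ are adjacent if $|u-v|\le m$. Its degrees are at most $2m$ and sum to $2mn-m(m+1)$. Take $d$ copies $T_1,\dots,T_d$ of $P$. For each $v\in[n]$, add $h-\deg_Pv$ \textit{seeds}, each adjacent to the $d$ copies of $v$. The set $S$ of seeds has size
\begin{equation}\label{eq:seeds}
|S|=\delta n+m(m+1).
\end{equation}
Let $\mathcal G$ be the completion of this graph $\mathcal F$, and let $B$ be the set of nodes outside $\mathcal F$. Each node of a set $T_a$ has $p$ neighbors in $B$. Each seed has one neighbor in every $T_a$ and no others. This has three consequences.

First, $T_a$ can be rebuilt from $S\cup B$ in the order $1,\dots,n$, since a node has at most $m$ later neighbors in $T_a$.

Second, any $r$ of the sets $T_a$ rebuild $S$. Together with $B$, they therefore rebuild every agent.

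Third, $B$ together with any $p$ of the sets $T_a$ is $p$-local. Its complement is connected and has $|S|+hn$ nodes. By Lemma~\ref{lem:facts}(ii), the entropy of $X$ given its view is at least
\[
|S|+hn-1\ge(\delta+h)n=2(r-p)n .
\]

\textit{The schedule.} In steps $t=1,\dots,\tau$, rebuild $T_1,\dots,T_d,T_1,\dots$ cyclically, one set per step, from $S\cup B$. Let $W_t$ and $\Sigma_t$ be the memories of the rebuilt set and of $S$ at the end of step $t$. Let $Z$ list the memories of $B$ at the ends of all $\tau$ steps.

A set $T_a$ is untouched outside its own steps. So for $t\ge r$, the memories $W_{t-r+1}^t$ are all current at the end of step $t$. The three facts above and Lemma~\ref{lem:facts} give
\begin{align}
H(X\mid Z,\Sigma_t)&=0 &&(t\ge1),\label{eq:f1}\\
H(X\mid Z,W_{t-r+1}^t)&=0 &&(t\ge r),\label{eq:f2}\\
H(X\mid Z,W_{t-p+1}^t)&\ge2(r-p)n &&(t\ge r).\label{eq:f3}
\end{align}
Given the memories of $S\cup B$ at the end of step $t$, the later steps are independent of the earlier ones. This remains true after conditioning also on the earlier and the later memories of $B$. Hence
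\begin{equation}\label{eq:markov}
I(W_1^t;W_{t+1}^\tau\mid Z,\Sigma_t)=0 .
\end{equation}

\textit{The count.} For $0\le k<r$ and $1\le t\le\tau-k$, define
\begin{align*}
\alpha_k(t)&=I(X;W_t\mid Z,W_{t+1}^{t+k}),\\
\beta_k(t)&=I(\Sigma_{t+k};W_t\mid Z,W_{t+1}^{t+k}),
\end{align*}
and let $\alpha_k$ and $\beta_k$ be their sums over $t$. For $k\le l<r$ and $t\le\tau-l$,
\[
\alpha_l(t)\le I\big(X,W_{t+k+1}^{t+l};W_t\mid Z,W_{t+1}^{t+k}\big)\le\beta_k(t).
\]
The first inequality is the chain rule. The second is data processing, by \eqref{eq:f1} and \eqref{eq:markov} at step $t+k$. Thus $\beta_k\ge\alpha_l$ whenever $k\le l$. For $k\ge p$ we take $l=k$, and for $k<p$ we average over $l=p,\dots,r-1$. This yields
\begin{equation}\label{eq:ramp}
\sum_{k=0}^{r-1}\beta_k\ge\frac r{r-p}\sum_{l=p}^{r-1}\alpha_l .
\end{equation}

Now group the terms on each side by the last step that they involve. For each $t$, the chain rule gives
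\[
\sum_{k<\min\{r,t\}}\beta_k(t-k)\le H(\Sigma_t)\le|S|\kappa .
\]
For each $t\ge r$, the chain rule with \eqref{eq:f2} and \eqref{eq:f3} gives
\begin{align*}
\sum_{l=p}^{r-1}\alpha_l(t-l)&=I\big(X;W_{t-r+1}^{t-p}\mid Z,W_{t-p+1}^t\big)\\
&\ge2(r-p)n .
\end{align*}
So \eqref{eq:ramp} implies $\tau|S|\kappa\ge2rn(\tau-r+1)$. Letting $\tau\to\infty$ and using \eqref{eq:seeds} proves \eqref{eq:lower}.
\end{proof}

For a negative margin, repairs can pass through a long chain of narrow layers. We show that a coalition member in such a layer removes a fixed fraction of the hidden information that passes through it. Put $g=r-p+1\ge2$.

\begin{prop}\label{prop:exp}
Let $L\ge2$, and suppose that $\mathcal G$ contains pairwise disjoint sets of two kinds:
\begin{itemize}
\item layers $S_0,\dots,S_L$ of size $g$, where every node of $S_k$ is adjacent to every node of $S_{k-1}$;
\item sets $B_v\subset\mathcal N_v$ of size $p-1$, for $v\in S_1\cup\dots\cup S_L$.
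\end{itemize}
Let $\Lambda\subset\{2,\dots,L-1\}$ be such that $\bigcup_vB_v\cup\{v_k:k\in\Lambda\}$ is $p$-local for every choice of $v_k\in S_k$. Then every solution satisfies
\begin{equation}\label{eq:exp}
pg\kappa+1\ge\Big(\frac g{g-1}\Big)^{|\Lambda|}.
\end{equation}
\end{prop}
\begin{proof}
\textit{The schedule.} An agent $v\in S_k$ is always repaired from the $r$ helpers $S_{k-1}\cup B_v$. A \textit{pulse} repairs the agents of $S_1$ in a fixed order. Define schedules $\sigma_v$ recursively. For $v\in S_2$, run $\tau$ pulses and then repair $v$. For $v\in S_k$ with $k>2$, run $\sigma_u$ for each $u\in S_{k-1}$ in turn and then repair $v$. Note that $\sigma_u$ touches no other agent in the layer of $u$. We run $\sigma_o$ for one agent $o\in S_L$.

Call the new memory of a repaired agent the \textit{output} of the repair. The repairs in layers $2,\dots,L$ form a rooted tree that does not depend on $\tau$. A repair of $v\in S_2$ reads the state of $B_v$ and the state $\Xi$ of $S_1$ left by the preceding pulses. A repair of $v$ in a higher layer reads the state of $B_v$ and the outputs of its $g$ children. Whatever one of these repairs writes into the layer below is discarded before it is read. Hence no information flows back to lower layers.

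\textit{A limit law.} Let $A=S_0\cup\bigcup_{v\in S_1}B_v$, so that $|A|=pg$. Only pulses change $M_A$, and they do so as a finite Markov chain with some transition matrix $Q$. Let $e$ be a common multiple of the periods of its recurrent classes. Then the recurrent classes of $Q^e$ are aperiodic, and the powers of $Q^e$ converge.

Let $\tau\to\infty$ through multiples of $e$. The joint law of $X$, the initial memories and the finitely many states $\Xi$ converges. In the limit, the first block of pulses places $M_A$ in a random recurrent class $\Gamma$ of $Q^e$. In every block, the state before the last $e$ pulses is then a fresh sample from the stationary law of $\Gamma$. So, given $\Gamma$, the states $\Xi$ are independent of each other, and jointly independent of $X$ and the initial memories. There are at most $\prod_{i\in A}|\mathcal M_i|$ classes. Therefore $Y=(\Gamma,X_o)$ satisfies
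\begin{equation}\label{eq:Y}
H(Y)\le pg\kappa+1 .
\end{equation}

The repairs of the tree apply fixed transition probabilities to these variables, and we work with the resulting limit law. Two properties hold for every $\tau$ and so pass to the limit. The output at the root determines $X_o$. Also, by Lemma~\ref{lem:facts}(ii), for every choice of the $v_k$, the input $X_o$ is independent of the joint record of the outputs at the $v_k$ and the states of the sets $B_v$ in layers $2,\dots,L$.

\textit{Choice of the coalition.} Let $O_v$ list all outputs at $v$, and let $O_k=(O_v)_{v\in S_k}$. We choose the $v_k$ in increasing order of $k$. For $2\le k\le L$, let $Z_k$ consist of
\begin{itemize}
\item the initial states of the sets $B_v$ in layers $2,\dots,L$;
\item all later states of the sets $B_v$ in layers $2,\dots,k$;
\item the lists $O_{v_l}$ for $l\in\Lambda$ with $l<k$.
\end{itemize}
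Put $J_k=I(Y;O_k\mid Z_k)$.

We claim that the lists $O_v$, $v\in S_k$, are independent given $(Y,Z_k)$. Consider the joint probability of $Y$, the initial states in $Z_k$, the states $\Xi$, and the outputs and new states of $B_v$ in layers $2,\dots,k$. It is a product of one factor for $Y$ and the initial states, one factor for each $\Xi$ given $\Gamma$, and one transition probability for each repair. Fixing $(Y,Z_k)$ fixes the state of $B_v$ before and after each of these repairs. Every nonconstant factor then involves only one of the subtrees rooted in layer $k$, which proves the claim. It follows that
\begin{align*}
J_k&=H(O_k\mid Z_k)-\sum_{v\in S_k}H(O_v\mid Y,Z_k)\\
&\le\sum_{v\in S_k}I(Y;O_v\mid Z_k).
\end{align*}

If $k\in\Lambda$, choose $v_k$ with $I(Y;O_{v_k}\mid Z_k)\ge J_k/g$, and put $Z_k'=(Z_k,O_{v_k})$. The chain rule gives
\[
I(Y;O_k\mid Z_k')\le(1-1/g)J_k .
\]
If $k\notin\Lambda$, put $Z_k'=Z_k$. In both cases, for $k<L$, the pair $(O_{k+1},Z_{k+1})$ is generated from $(O_k,Z_k')$ and fresh randomness, and $Z_{k+1}$ contains $Z_k'$. Hence
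\[
J_{k+1}\le I(Y;O_{k+1},Z_{k+1}\mid Z_k')\le I(Y;O_k\mid Z_k').
\]
Since $J_2\le H(Y)$, we obtain $J_L\le(1-1/g)^{|\Lambda|}H(Y)$. On the other hand, $O_L$ determines $X_o$, which is independent of $Z_L$. Thus $J_L\ge1$, and \eqref{eq:exp} follows from \eqref{eq:Y}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:common}}]
The upper bounds follow from Theorem~\ref{thm:diff}. In case (i) it gives the ratio $2kr/(k\delta-1)$, which tends to $2r/\delta$ as $k\to\infty$. The lower bounds in (i) and (ii) follow from Proposition~\ref{prop:lower} with $n$ proportional to $N$.

In case (iii), the condition $\delta\le-1$ is equivalent to $2g\le d-p+1$. Let $\mathcal F$ consist of $L+1$ layers of size $g$, with consecutive layers completely joined, and let $\mathcal G$ be its completion. Every node $v$ of $\mathcal F$ has at least $d-2g\ge p-1$ connectors, and we take $p-1$ of them as $B_v$. Let $\Lambda$ be the set of multiples of $3$ in $\{2,\dots,L-1\}$.

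The coalitions in Proposition~\ref{prop:exp} are then $p$-local. Indeed, a node of $\mathcal F$ is adjacent to at most $p-1$ colluding connectors and at most one $v_k$. A node of another copy has at most $p-1$ colluding neighbors, and a connector has at most one. Since $\mathcal G$ has at most $2dg(L+1)$ nodes and $|\Lambda|=\lfloor(L-1)/3\rfloor$, inequality \eqref{eq:exp} gives $\kappa_N=2^{\Omega(N)}$.
\end{proof}

\begin{remark}
The exponential bound does not depend on privacy being perfect. Suppose only that, for all schedules, each honest input keeps entropy at least $\eta>0$ given the view of any $p$-local coalition. Then $J_L\ge\eta$, and \eqref{eq:exp} holds with its right side multiplied by $\eta$.
\end{remark}

\section{Numerical examples}\label{sec:ex}

We evaluate the bounds on two standard networks.

\subsection{Example on a ring}

Place $N=1000$ agents, numbered from $0$, on a circle, and join each to the three nearest agents on either side. Thus $d=6$. Let $p=1$.

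If any four neighbors must be able to repair an agent, then $m=2$ and $\delta=1$. Theorem~\ref{thm:diff}(i) with $k=9$ stores $72$ field elements for an input of $8$ elements. The memory ratio is $9$.

If any two neighbors must suffice, as for exact privacy degree one, then $g=2$. Apply Proposition~\ref{prop:exp} with $S_k=\{2k,2k+1\}$, $L=499$ and $\Lambda=\{4,8,\dots,496\}$. Any two chosen agents are at least seven positions apart, so they have no common neighbor. We get $2\kappa+1\ge2^{124}$. Every solution on the same ring now has memory ratio above $10^{37}$.

\subsection{Example on an expander}

Take a Ramanujan graph of degree $d=30$ \cite{lps}, whose second eigenvalue satisfies $\lambda\le2\sqrt{29}$. Let $p=3$ and $m=13$, so that $\delta=1$. Any set of at most $N/6$ nodes induces average degree at most $\lambda+(d-\lambda)/6<13.98$ \cite{alon}. A failed agent is left out of a wave only if it has at least $14$ failed neighbors. As in \cite{sipser,barg}, each wave therefore rebuilds a constant fraction of the failed agents.

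Hence every outage of at most $N/6$ agents heals in $O(\log N)$ waves, with privacy against all $3$-local coalitions and memory ratio $34k/(k-1)$. By comparison, a Shamir sharing of degree $3$ among the neighbors loses an input once its owner and $27$ of those neighbors fail.

\section{Conclusion and future work}\label{sec:con}

We have determined the worst-case memory of perfectly private, self-healing consensus on regular networks with passive coalitions and $p,m\ge1$. The problem is solvable when $p+m<d$, but the memory ratio stays bounded exactly when $p+2m<d$. In that range one polynomial per agent approaches the optimal ratio $2(d-m)/(d-p-2m)$.

Our lower bounds concern particular graphs, and the cost on random regular graphs with $p+2m\ge d$ remains open. It would also be useful to install the code \eqref{eq:couple} without knowledge of the whole graph, to reduce the field size in the critical case, and to treat helpers that send false shares.

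\appendices
\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
The masks cancel in the sum. Let $y$ and $y'$ agree on $C$ and have the same component sums. Then $y-y'$ is the divergence of a flow supported on a spanning forest of $\mathcal G-C$. Adding this flow to the masks is a bijection that maps an execution with summands $y$ to one with summands $y'$. It preserves all masked summands and all masks on edges that meet $C$. Since the masks are uniform, the two views have the same law. \hfill$\square$

\end{document}
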